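# Dynamics-Blind Action Quantization: Sharp Rates for Smooth Redundant Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Kwon, Riviere and Murphey bound the value lost to action quantization by the error in the reachable set, and conclude that a quantizer should account for the dynamics. We determine how much this knowledge is worth. Suppose that actions lie in a $d$-dimensional cube and act through $q<d$ outputs, by a map with bounded, Lipschitz Jacobian, and that rewards and optimal values are Lipschitz. For fixed $d$, $q$ and discount factor, the best $K$ actions fitted to the dynamics have worst-case value error of order $K^{-1/q}$. We prove that the best $K$ actions chosen without knowledge of the dynamics have error of order $K^{-2/(d+q-1)}$ if $d\ge q+2$, and $(\log K/K)^{1/q}$ if $d=q+1$. An explicit sparse grid attains these rates, and the logarithm cannot be removed. We also determine the rate of the mean-square objective behind value-preserving action quantization (VAQ). With deterministic one-step transitions, exact inverse dynamics, and unlimited data whose action density is bounded above and below, its global minimizers have worst-case error of order $K^{-(q+2)/(q(d+2))}$. In this setting, for all $2\le q<d$, a fixed codebook that uses no data has a polynomially better worst-case rate than VAQ.

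## I. Introduction

Tree search over a continuous action space needs a finite set of actions at each state. Sun et al. [1] show that the resulting value error is controlled by the Hausdorff distance between the original and quantized reachable sets. They therefore train a quantizer, VAQ, to reconstruct the outcomes of actions. The motivation is strongest for redundant systems, where many actions have the same outcome and an action-space quantizer wastes codes on them.

However, their bound does not say how small the error can be with $K$ actions, or which quantizers make it small. If $d$ action coordinates influence only $q<d$ outputs, covering the action space gives error $K^{-1/d}$, while covering the reachable set gives $K^{-1/q}$. It is natural to attribute this whole gap to knowledge of the dynamics. In this paper, we test that attribution: *How well can one fixed set of actions preserve value for all smooth dynamics at once?*

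With one redundant coordinate, ignorance of the dynamics costs exactly a logarithmic factor in the number of actions. With more, it costs a power, but a smaller one than action reconstruction pays. The mean-square objective of VAQ also pays a power, because it places too few codes near extreme outcomes. Our contributions, for dynamics with bounded, Lipschitz Jacobian in the action, are the following:

1. We construct a sparse grid with reachability error $O(K^{-2/(d+q-1)})$ for $d\ge q+2$ and $O((\log K/K)^{1/q})$ for $d=q+1$, simultaneously for all such dynamics.
2. We prove matching lower bounds for every dynamics-blind codebook, including the logarithm, and show that they hold for the value error itself.
3. We find the exact worst-case rate of idealized one-step VAQ when the action density is bounded above and below. It is slower than the blind rate whenever $2\le q<d$.

## II. Preliminaries and Related Work

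Throughout, $1\le q<d$ and $K\ge2$. Vector norms are Euclidean unless marked otherwise, and matrix norms are operator norms. The positive constants $c,C$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on $d$, $q$ and, where present, the density bounds.

### A. Action Quantization

Let $(\mathcal S,\mathcal A,p,r,\gamma)$ be a Markov decision process (MDP) with $\mathcal A=[-1,1]^d$, bounded reward and optimal value $V^*$. A quantizer $g$ assigns to each state a nonempty set $g(s)\subset\mathcal A$ of at most $K$ actions. We write $V_g^*$ for the optimal value under this restriction. All objects are assumed measurable, with well-defined Bellman operators.

**Related work.** Action nets give error $O(K^{-1/d})$ under Lipschitz assumptions [2]. The reachability bound of [1] extends a deterministic lemma of Riviere et al. [3]. Cao and Xie [4] prove upper and lower bounds for behavior cloning in terms of a given quantization error. Closest in spirit to our question, Harbuzova et al. [5] show that one codebook for a high-dimensional Gaussian source is nearly optimal for all quadratic distortions. That result concerns average error under linear maps, whereas we need worst-case error under nonlinear maps.

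### B. Finite Approximation of Reachable Sets

Let $\mathcal F$ be the class of $C^1$ maps $F:\mathcal A\to\mathbb R^q$ with
$$\|DF(a)\|\le1,\qquad \|DF(a)-DF(a')\|\le|a-a'|.$$
The *reachability error* of a finite codebook $P\subset\mathcal A$ is
$$E(P,F)=\max_{a\in\mathcal A}\min_{b\in P}|F(a)-F(b)|.$$
This is the Hausdorff distance between $F(P)$ and $F(\mathcal A)$.

**Related work.** A $\delta$-net of $\mathcal A$ has error at most $\delta$. Lew et al. [6] obtain error $O(\delta^2)$ for the *convex hull* of the image, when the map is a submersion and the input set has smooth boundary. Liu et al. [7] prove sampling lower bounds for reachable sets of flows. For $q=1$, locating the two endpoints of $F(\mathcal A)$ is global optimization, with the classical rate $K^{-2/d}$ [8]. A planner can execute only the actions it is given, so we require $F(P)$ itself to be dense, without taking hulls or interpolating. We also allow singular Jacobians.

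Equivalently, $P$ must meet every set $\{b:|F(b)-F(a)|\le\varepsilon\}$. This resembles the Danzer–Rogers problem of meeting all convex sets of a given volume [9]. Our sets are not convex, and we make no claim about that problem.

### C. Mean-Square Quantization

A *$K$-means set* of a probability measure $\mu$ on $\mathbb R^n$ is a global minimizer of
$$D(Y)=\int\operatorname{dist}(v,Y)^2\,d\mu(v)$$
among sets $Y$ of at most $K$ points. Action reconstruction applies this objective to actions, and VAQ applies it to outcomes.

**Related work.** Graf, Luschgy and Pagès [10] study quantizers that are optimized for one moment and evaluated in a higher one. Our analysis uses the code-exchange argument from that literature. The exponent we obtain comes from combining two dimensions: outcomes fill a $q$-dimensional set, but a ball of radius $\rho$ may have probability only of order $\rho^d$.

## III. Dynamics-Blind Action Quantization

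### A. The Value Error of a Quantization Rule

**Definition 1 (Smooth MDP).** An MDP is *$q$-smooth* if each state has an *effect map* $F_s\in\mathcal F$ with
$$W_1\big(p(\cdot|s,a),p(\cdot|s,a')\big)\le|F_s(a)-F_s(a')|.$$
It is *normalized* if $V^*$ is 1-Lipschitz and
$$|r(s,a)-r(s,a')|\le W_1\big(p(\cdot|s,a),p(\cdot|s,a')\big).$$

Here $W_1$ is the Wasserstein distance. The dynamics $s'=F_s(a)$ are $q$-smooth, with or without additive action-independent noise. The reward condition is Assumption 1 of [1] with constant 1.

**Definition 2 (Quantization rule).** A *rule* $\Gamma$ maps each $F\in\mathcal F$ to at most $K$ actions, giving the quantizer $g(s)=\Gamma(F_s)$. It is *blind* if it does not depend on $F$. Its worst-case reachability error is $E(\Gamma)=\sup_{F\in\mathcal F}E(\Gamma(F),F)$.

**Lemma 1 (Value and reachability).** For every rule,
$$\frac{E(\Gamma)}{2(1-\gamma)}\le\sup\|V^*-V_g^*\|_\infty\le\frac{2E(\Gamma)}{1-\gamma},$$
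where the supremum is over normalized $q$-smooth MDPs. Deterministic MDPs suffice for the lower bound.

The upper bound is the argument of [1, Theorem 1]. By Lemma 1, each rate below is also the exact order of the worst-case value error, after division by $1-\gamma$. All proofs are in the Appendix.

### B. The Optimal Blind Codebook

**Theorem 1 (Optimal blind rate).** The least worst-case error of a blind codebook,
$$E_K=\inf_{|P|\le K}\ \sup_{F\in\mathcal F}E(P,F),$$
satisfies
$$E_K\asymp\begin{cases}(\log K/K)^{1/q},&d=q+1,\\[2pt] K^{-2/(d+q-1)},&d\ge q+2.\end{cases}$$
Over all rules, blind or not, $\inf_\Gamma E(\Gamma)\asymp K^{-1/q}$.

The last statement is a standard covering estimate, included for comparison. The blind rate is attained by a sparse grid in the sense of Smolyak [11], with a particular choice of levels. Let
$$T_j=\{\cos(\pi i2^{-j}):i=0,\dots,2^j\}$$
be the Chebyshev points of level $j$, and define
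$$P_m=\bigcup_{j=0}^m\operatorname{Perm}\big(T_j^{\,d-q}\times T_{2m-j}\times T_{2m}^{\,q-1}\big),\tag{1}$$
where $\operatorname{Perm}$ takes the union over all permutations of the coordinates. We prove that
$$E(P_m,F)\le240\,d^3\sqrt q\;4^{-m}\qquad\text{for every }F\in\mathcal F.\tag{2}$$

The grid exploits a tradeoff in the smallest singular value $\sigma$ of the Jacobian. An action can slide a distance of order $\sigma$ without changing its effect, so $d-q$ coordinates need only resolution $\sigma$. There is also a direction with sensitivity at most $\sigma$, which needs only resolution $\varepsilon/\sigma$ to achieve error $\varepsilon$. The union over $j$ covers all values of $\sigma$.

When $d=q+1$, all $m+1$ layers of (1) have comparable size. One might hope that a better codebook could share points among the layers. The following planar statement rules this out and is the core of the lower bound.

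**Theorem 2 (Smooth level sets avoid small point sets).** There are absolute constants $c_0,\varepsilon_0\in(0,1)$ and $C_0\ge1$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, and let $Z\subset\mathbb R^2$ have at most $c_0\varepsilon^{-1}\log(1/\varepsilon)$ points. Then some smooth $u:\mathbb R^2\to\mathbb R$ has a zero in $[-1,1]^2$, satisfies $|\nabla u|,\|D^2u\|\le C_0$ on that square, and has $|u|>\varepsilon$ on $Z$.

The set $\{|u|\le\varepsilon\}$ always has area at least of order $\varepsilon$ near an interior zero, so comparing areas cannot produce the logarithm. The proof instead bends circles of many different radii around the points of $Z$.

### C. Blind Codebooks vs. Learned Reconstruction

**Definition 3 (Idealized learned rules).** Let the random action $a$ have a fixed density on $\mathcal A$, bounded above and below by positive constants.

- The rule $\Gamma_{\rm act}$ returns a $K$-means set of the law of $a$.
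- The rule $\Gamma_{\rm VAQ}$ takes a $K$-means set $Y$ of the law of $F(a)$. For each $y\in Y$, it returns one action $b$ minimizing $|F(b)-y|$.

For deterministic transitions $s'=F_s(a)$, the second rule is the one-step state quantization objective of [1], with unlimited data, global optimization and exact inverse dynamics.

**Theorem 3 (Rates of mean-square quantization).** For every choice of minimizers in Definition 3,
$$E(\Gamma_{\rm act})\asymp K^{-1/d},\qquad E(\Gamma_{\rm VAQ})\asymp K^{-\frac{q+2}{q(d+2)}}.$$
Both lower bounds hold for one linear map $F$ that does not depend on $K$.

**Corollary 1.** If $2\le q<d$, then $E_K/E(\Gamma_{\rm VAQ})=O(K^{-\eta})$ for some $\eta=\eta(d,q)>0$.

Theorem 3 confirms that reconstructing outcomes has a strictly better worst-case rate than reconstructing actions. Corollary 1 shows that, for $q\ge2$, a larger improvement in that rate is available without observing any outcomes.

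### D. Data Coverage for Retrieval-Based Quantizers

The implementation in [1] retrieves its actions from a dataset. Theorem 1 determines how large such a dataset must be if its actions are fixed in advance.

**Corollary 2.** Consider rules that try $N\ge K$ actions fixed independently of $F$, observe their effects exactly, and retain at most $K$ of them. The least worst-case reachability error of such rules is of order $E_N+K^{-1/q}$.

The optimal procedure tries the actions in (1) and retains a maximal separated subset of their effects.

## IV. Examples

Table I collects the rates.

| Rule | Uses dynamics | Worst-case error | $d=3,\ q=2$ | $d=6,\ q=3$ |
|---|---|---|---|---|
| Action reconstruction | no | $K^{-1/d}$ | $K^{-1/3}$ | $K^{-1/6}$ |
| Idealized VAQ | yes | $K^{-(q+2)/(q(d+2))}$ | $K^{-2/5}$ | $K^{-5/24}$ |
| Best blind rule | no | $E_K$ | $(\log K/K)^{1/2}$ | $K^{-1/4}$ |
| Best rule | yes | $K^{-1/q}$ | $K^{-1/2}$ | $K^{-1/3}$ |

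*Table I. Exact orders over $\mathcal F$. The first two rows use the data assumption of Definition 3.*

**Maximum-speed motion.** The slow rate of VAQ occurs in a simple task. Let $M\in\mathbb R^{q\times d}$ have orthonormal rows, the first being $\mathbf 1^\top/\sqrt d$. Take $s'=s+Ma$, with reward $s'_1-s_1$. The optimal action $\mathbf 1=(1,\dots,1)$ saturates every actuator, and nearby outcomes are rare in the data. By Lemma 5(b) below, every action of $\Gamma_{\rm VAQ}$ loses at least $cK^{-(q+2)/(q(d+2))}$ in reward at every step.

**The role of smoothness.** If $F$ is only required to be 1-Lipschitz, the map $F(a)=(\operatorname{dist}(a,P),0,\dots,0)$ forces error $cK^{-1/d}$ on any blind codebook $P$. In the other direction, our hard maps for $d\ge q+2$ are quadratic. Bounds on higher derivatives therefore cannot improve that rate.

## V. Discussion

For smooth redundant systems, the benefit of knowing the dynamics is smaller than a comparison with action reconstruction suggests. To reach reachability error $\varepsilon$, a blind codebook needs more actions than the best fitted one by a factor of order $\log(1/\varepsilon)$ when $d=q+1$, and $\varepsilon^{-(d-q-1)/2}$ otherwise. A covering objective realizes the full benefit. The mean-square objective does not, under the data distributions considered here.

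These are worst-case rates as $K$ grows, and the size of (1) has a prefactor exponential in $d$. They do not contradict the experiments of [1], which use very few codes, contact dynamics and human demonstrations. Data concentrated on useful or extreme actions can also fall outside Theorem 3. We leave open whether the logarithm at $d=q+1$ persists when third derivatives are bounded.

## APPENDIX

### Proof of the value bounds

**Proof of Lemma 1.** Let $Q^*(s,a)=r(s,a)+\gamma\mathbb E_{p(\cdot|s,a)}V^*$. Definition 1 and the Kantorovich–Rubinstein inequality give
$$|Q^*(s,a)-Q^*(s,b)|\le2|F_s(a)-F_s(b)|.$$
The Bellman operator $\mathcal T_g$ of the quantized MDP therefore satisfies $V^*-2E(\Gamma)\le\mathcal T_gV^*\le V^*$. Iterating gives the upper bound.

For the lower bound, fix $F$ and choose $y\in F(\mathcal A)$ at distance $E(\Gamma(F),F)$ from $F(\Gamma(F))$. Let $\mathcal S\subset\mathbb R^q$ consist of the closed ball of radius $\sqrt d$ about the origin and a point $s_0$ outside it. From $s_0$, action $a$ leads to $F(a)-F(0)$ with reward $-|F(a)-y|$. From any other state, every action leads to $s_0$ with reward zero.

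Then $V^*=0$, and the MDP is normalized and $q$-smooth with $F_{s_0}=F$. Since $s_0$ is visited every second step,
$$V^*(s_0)-V_g^*(s_0)=\frac{E(\Gamma(F),F)}{1-\gamma^2}\ge\frac{E(\Gamma(F),F)}{2(1-\gamma)}.$$
Take the supremum over $F$. ∎

The state $s_0$ does not depend on $F$. Hence the blind lower bounds also apply to quantizers that see the state but not the dynamics.

### Proof of the sparse grid bound

Put $\kappa=d^{3/2}$. We use the classical maximum-volume pivoting argument.

**Lemma 2.** For each $k$-dimensional subspace $W\subset\mathbb R^d$, there is a set $I$ of $k$ coordinates such that every $\zeta\in\mathbb R^I$ equals $w_I$ for a unique $w\in W$. Moreover, $|w|\le\kappa|\zeta|_\infty$.

*Proof.* Take a $d\times k$ basis matrix $B$, and choose rows $I$ maximizing $|\det B_I|$. By Cramer's rule, all entries of $BB_I^{-1}$ lie in $[-1,1]$. Set $w=BB_I^{-1}\zeta$. ∎

**Proof of (2).** Define
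$$\Phi(x)=(\cos\pi x_1,\dots,\cos\pi x_d),\qquad G=\frac{F\circ\Phi}{2\pi^2}.$$
The map $\Phi$ sends $\mathbb R^d$ onto $\mathcal A$. By the chain rule, $\|DG\|\le1$ and $DG$ is 1-Lipschitz on $\mathbb R^d$.

Let $\delta=2^{-m}$ and $\varepsilon=\delta^2$. For each power of two $h\in[\delta,1]$, the map $\Phi$ sends
$$X_h=\operatorname{Perm}\big((h\mathbb Z)^{d-q}\times(\varepsilon/h)\mathbb Z\times(\varepsilon\mathbb Z)^{q-1}\big)$$
into $P_m$. Fix $x\in\mathbb R^d$. We move it into some $X_h$ in three steps.

Let $J=DG(x)$, and let $\sigma\le1$ be the smallest of its $q$ singular values. The remainder $\mathcal R(z)=G(x+z)-G(x)-Jz$ satisfies $|\mathcal R(z)|\le|z|^2/2$. Choose a subspace $W\subset\ker J$ of dimension $d-q$, and take $I$ from Lemma 2. Let $U=\{v:v_I=0\}$, which has dimension $q$.

*Step 1: the coarse coordinates.* If $\sigma<4\kappa^2\delta$, set $h=\delta$. Otherwise, let $h$ be the largest power of two not exceeding $\sigma/(4\kappa^2)$. In both cases,
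$$\delta\le h\le1,\qquad\sigma\le8\kappa^2h.$$
Choose $w\in W$ with $(x+w)_I\in(h\mathbb Z)^I$ and $|w|\le\kappa h$.

In the first case, set $x'=x+w$. Then $|G(x')-G(x)|=|\mathcal R(w)|\le\kappa^2\varepsilon/2$.

In the second case, $J$ has a right inverse $J^+$ of norm $1/\sigma$. Subtract from $J^+y$ the vector of $W$ with the same $I$-coordinates. This defines a linear right inverse $L:\mathbb R^q\to U$ with $\|L\|\le2\kappa/\sigma$. For $v\in U$ with $|v|\le\kappa h$,
$$|L\mathcal R(w+v)|\le\frac{2\kappa}{\sigma}\cdot2\kappa^2h^2\le\kappa h.$$
By Brouwer's theorem, some such $v$ satisfies $v=-L\mathcal R(w+v)$. Set $x'=x+w+v$. Then $G(x')-G(x)=Jv+\mathcal R(w+v)=0$.

In both cases,
$$x'_I\in(h\mathbb Z)^I,\qquad|x'-x|\le2\kappa h,\qquad|G(x')-G(x)|\le\kappa^2\varepsilon/2.$$

*Step 2: the insensitive direction.* Some unit vector $y\in\mathbb R^q$ has $|J^\top y|=\sigma$. The square matrix $J|_U$ therefore has smallest singular value at most $\sigma$. Choose a unit vector $v'\in U$ with $|Jv'|\le\sigma$. Then
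$$|DG(x')v'|\le\sigma+2\kappa h\le10\kappa^2h.$$
Some coordinate $i\notin I$ has $|v'_i|\ge1/\sqrt q$. Choose $|t|\le\sqrt q\,\varepsilon/h$ so that $x''=x'+tv'$ has $x''_i\in(\varepsilon/h)\mathbb Z$. The $I$-coordinates are unchanged. Since $h^2\ge\varepsilon$,
$$|G(x'')-G(x')|\le10\kappa^2h|t|+t^2/2\le(10\kappa^2\sqrt q+q/2)\,\varepsilon.$$

*Step 3: the fine coordinates.* Round the remaining $q-1$ coordinates to $\varepsilon\mathbb Z$. This changes $G$ by at most $\sqrt q\,\varepsilon$ and gives a point of $X_h$.

The total change in $G$ is at most $12\kappa^2\sqrt q\,\varepsilon$. Multiplying by $2\pi^2<20$ proves (2). ∎

### Proof of the logarithmic lower bound

Put $w=\sqrt\varepsilon$, and define the set of scales
$$\mathcal L=\{\ell\in2^{\mathbb Z}:10w\le\ell\le\sqrt w/2\}.$$
If $\varepsilon_0$ is small enough, then $|\mathcal L|\ge\frac14\log(1/\varepsilon)$, where the logarithm is natural. For $\ell\in\mathcal L$, let
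$$R=\frac{\ell^2}{w},\qquad n_\ell=\frac{\ell^2}{100\,\varepsilon}.$$
Then $100w\le10\ell\le R\le1/4$. For a center $z\in[-\frac12,\frac12]^2$, define the annulus
$$\Omega(z,\ell)=\{x:\big||x-z|-R\big|\le2w\}.$$
The radius depends on the scale, but the width does not. This allows all scales to be compared within the same strips. An *$\ell$-cell* is a square $\ell(k+[0,1)^2)$ with $k\in\mathbb Z^2$.

We use the Lovász local lemma of Erdős and Lovász in the following form [12, Chapter 5]. Suppose that each of finitely many events has probability at most $\beta$ and is mutually independent of all but at most $k$ of the others. If $\mathrm e\beta(k+1)\le1$, then with positive probability none occurs.

**Lemma 3 (Bending a circle).** Suppose that, for some $z$ and $\ell$, every $\ell$-cell contains at most $n_\ell$ points of $Z\cap\Omega(z,\ell)$. Then a function $u$ as in Theorem 2 exists.

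*Proof.* Fix a smooth $\chi\ge0$ supported in $(-1,1)^2$ with $\sum_{j\in\mathbb Z^2}\chi(x-j)=1$. For independent $\xi_j$, uniform on $[-1,1]$, set
$$u(x)=|x-z|^2-R^2-\ell^2\sum_j\xi_j\,\chi(x/\ell-j).$$
On each cell, only the four terms indexed by its corners can be nonzero. The gradient and Hessian of $u$ on $[-1,1]^2$ are thus bounded by an absolute constant $C_0$.

The random term has absolute value at most $\ell^2$. Hence $u(z)<0$, and $u>0$ where $|x-z|=2R$, so $u$ has a zero in $[-1,1]^2$. Outside the annulus,
$$|u|>2wR-\ell^2=\ell^2\ge\varepsilon.$$

At any point $x$, one weight $\chi(x/\ell-j)$ is at least $1/4$. Given the other variables, $u(x)$ is uniform on an interval of length at least $\ell^2/2$. Therefore
$$\Pr(|u(x)|\le\varepsilon)\le4\varepsilon/\ell^2.$$
Call a cell bad if $|u|\le\varepsilon$ at one of its points in $Z\cap\Omega(z,\ell)$. This has probability at most $4\varepsilon n_\ell/\ell^2=1/25$. The event depends only on the four corner variables, so it is mutually independent of the events of all cells other than its eight neighbors. Since $9\mathrm e/25<1$, some choice of the $\xi_j$ leaves no bad cell. ∎

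The next lemma is a packing estimate of Carleson type. It limits the number of scales at which the same points can be crowded.

**Lemma 4 (Packing across scales).** For every finite measure $\nu$ on $\mathbb R$ and every $\alpha>0$,
$$\sum_{\ell\in2^{\mathbb Z}}\ell\cdot\operatorname{length}\{t:\nu([t-3\ell,t+3\ell])>\alpha\ell^2\}\le\frac{98\,\nu(\mathbb R)}{\alpha}.$$

*Proof.* Call a half-open dyadic interval $I$ heavy if $\nu(I)>\alpha|I|^2/7$. The interval $[t-3\ell,t+3\ell]$ meets seven dyadic intervals of length $\ell$. If its mass exceeds $\alpha\ell^2$, one of them is heavy, and $t$ lies within $3\ell$ of it. The left side is therefore at most $7\sum_{I\text{ heavy}}|I|^2$.

Heavy intervals have bounded length, so each lies in a maximal heavy interval $I_0$. The maximal intervals are disjoint, and each satisfies
$$\sum_{I\subset I_0\text{ dyadic}}|I|^2=2|I_0|^2<\frac{14\,\nu(I_0)}{\alpha}.$$
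Summing over $I_0$ proves the claim. ∎

**Proof of Theorem 2.** Suppose that no suitable $u$ exists. By Lemma 3, for every $\ell\in\mathcal L$ and every center $z$, some $\ell$-cell contains more than $n_\ell$ points of $Z\cap\Omega(z,\ell)$.

Let $\mathbf n_\theta=(\cos\theta,\sin\theta)$ and $\mathbf t_\theta=(-\sin\theta,\cos\theta)$. Let $\Sigma_\ell(\theta)$ be the set of $y\in\mathbb R^2$ for which the rectangle
$$\{x:|(x-y)\cdot\mathbf t_\theta|\le3\ell,\ |(x-y)\cdot\mathbf n_\theta|\le12w\}$$
contains more than $n_\ell$ points of $Z$. We bound
$$S=\sum_{\ell\in\mathcal L}\ell\int_0^{2\pi}\operatorname{area}\Sigma_\ell(\theta)\,d\theta$$
from below and from above.

*Lower bound on $S$.* Fix $\ell$ and $z$, and take a crowded cell. Let $x_0$ be one of its points in the annulus, with polar angle $\theta_0$ about $z$. Suppose that $|\theta-\theta_0|\le\ell/(2R)$. Then
$$|(x_0-z)\cdot\mathbf t_\theta|\le\ell,\qquad(x_0-z)\cdot\mathbf n_\theta\ge0.9R.$$
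For any point $x$ of this cell in the annulus, write $x-z=x_n\mathbf n_\theta+x_t\mathbf t_\theta$ and $\rho=|x-z|$. Since $|x-x_0|\le\sqrt2\,\ell$, we have $|x_t|\le3\ell$ and $x_n>0$. Thus
$$0\le\rho-x_n=\frac{x_t^2}{\rho+x_n}\le\frac{9\ell^2}{0.9R}=10w,$$
and so $|x_n-R|\le12w$.

Consequently, $z+R\mathbf n_\theta\in\Sigma_\ell(\theta)$ for a set of angles of measure at least $\ell/R=w/\ell$. Integrate over the centers $z$, which fill a square of area one. Fubini's theorem and translation invariance give
$$\int_0^{2\pi}\operatorname{area}\Sigma_\ell(\theta)\,d\theta\ge\frac w\ell.$$
Hence $S\ge w|\mathcal L|$.

*Upper bound on $S$.* Fix $\theta$. For $\zeta\in\mathbb R$, let $\nu_\zeta$ place a unit mass at $x\cdot\mathbf t_\theta$ for each $x\in Z$ with $|x\cdot\mathbf n_\theta-\zeta|\le12w$. This measure does not depend on $\ell$, and
$$\int\nu_\zeta(\mathbb R)\,d\zeta=24w|Z|.$$
The slice of $\Sigma_\ell(\theta)$ at normal coordinate $\zeta$ is the set in Lemma 4, with $\nu=\nu_\zeta$ and $\alpha=1/(100\varepsilon)$. Applying that lemma and integrating over $\zeta$ and $\theta$ gives
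$$S\le2\pi\cdot9800\,\varepsilon\cdot24w|Z|\le1.5\cdot10^6\,\varepsilon w|Z|.$$

Comparing the two bounds yields
$$|Z|\ge\frac{\log(1/\varepsilon)}{6\cdot10^6\,\varepsilon}.$$
The theorem follows with $c_0=10^{-7}$. ∎

### Proof of the optimal blind rate

**Proof of Theorem 1.** *Blind upper bound.* Since $|T_j|\le2^{j+1}$,
$$|P_m|\le q\binom dq2^d\,4^{mq}\sum_{j=0}^m2^{j(d-q-1)}.$$
This bound is of order $(m+1)4^{mq}$ if $d=q+1$, and $2^{m(d+q-1)}$ if $d\ge q+2$. Take the largest $m$ for which it is at most $K$, and apply (2). If there is no such $m$, then $K\le C$, and a single action, whose error is at most $2\sqrt d$, suffices.

For the lower bounds, fix $P$ with $|P|\le K$. Write $a=(a',a'')\in\mathbb R^{q-1}\times\mathbb R^{d-q+1}$, omitting the first block when $q=1$.

*Blind lower bound for $d\ge q+2$.* For each $z\in\mathcal A$, the map
$$F_z(a)=\frac1{2\sqrt d}\Big(a'-z',\ \tfrac12|a''-z''|^2\Big)$$
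belongs to $\mathcal F$ and vanishes at $z$. Put $\varepsilon=2\sqrt d\,\sup_FE(P,F)$. Every $z$ then has some $b\in P$ with $|b'-z'|\le\varepsilon$ and $|b''-z''|\le\sqrt{2\varepsilon}$. Comparing volumes gives
$$2^d\le CK\varepsilon^{q-1}\varepsilon^{(d-q+1)/2}=CK\varepsilon^{(d+q-1)/2},$$
which is the required bound.

*Blind lower bound for $d=q+1$.* Let $\varepsilon=c(\log K/K)^{1/q}$. For small enough $c$, we have $\varepsilon\le\varepsilon_0$ and $\log(1/\varepsilon)\ge(\log K)/(2q)$, and also
$$K\varepsilon^{q-1}\le c_0\varepsilon^{-1}\log(1/\varepsilon).$$
By averaging, there is $z'\in[-1,1]^{q-1}$ such that at most $K\varepsilon^{q-1}$ points $b\in P$ satisfy $|b'-z'|_\infty\le\varepsilon$. Let $Z\subset\mathbb R^2$ consist of their projections $b''$, and take $u$ from Theorem 2. The map
$$F(a)=C_0^{-1}\big(a'-z',\ u(a'')\big)$$
belongs to $\mathcal F$ and has a zero in $\mathcal A$. Every $b\in P$ has $|F(b)|>\varepsilon/C_0$, because either $|b'-z'|_\infty>\varepsilon$ or $b''\in Z$. Hence $E(P,F)>\varepsilon/C_0$.

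*Unrestricted rules.* The set $F(\mathcal A)\subset\mathbb R^q$ has diameter at most $2\sqrt d$. For a suitable $C$, a maximal $CK^{-1/q}$-separated subset has at most $K$ points and covers it at that radius. Conversely, if $F$ is a coordinate projection, then $F(\mathcal A)=[-1,1]^q$, and volume forces error at least $cK^{-1/q}$. ∎

**Proof of Corollary 2.** Discarding actions cannot reduce the error, so the worst-case error is at least $E_N$. It is also at least $cK^{-1/q}$, by Theorem 1. For the upper bound, try the largest grid (1) with at most $N$ actions, or a single action if none fits. Retain a maximal $CK^{-1/q}$-separated subset of the effects, and apply the triangle inequality. ∎

### Proof of the mean-square rates

**Lemma 5.** Let $1\le n\le d$, let $G:\mathcal A\to\mathbb R^n$ be 1-Lipschitz, and let $\mu$ be the law of $G(a)$, with $a$ as in Definition 3. Let $Y$ be a $K$-means set of $\mu$, and put $\tau=K^{-(n+2)/(n(d+2))}$.

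(a) Every point of $G(\mathcal A)$ is within $C\tau$ of $Y$.

(b) Suppose that $G$ is linear, with orthonormal rows whose span contains $\mathbf 1$. Then $Y\subset G(\mathcal A)$, and every $b\in\mathcal A$ with $Gb\in Y$ satisfies $\sum_i(1-b_i)\ge c\tau$.

*Proof.* If $G$ is constant, (a) is immediate and (b) does not apply. Otherwise the support $G(\mathcal A)$ of $\mu$ is infinite. In that case $Y$ has exactly $K$ points, every cell of a Voronoi partition has positive mass, and each code is the centroid of its cell [13, Theorem 4.1]. In particular, $Y$ lies in the convex hull of $G(\mathcal A)$, which has diameter at most $2\sqrt d$.

Write $B(z,\rho)$ for an open ball. The Lipschitz condition and the lower density bound give
$$\mu(B(z,\rho))\ge c\rho^d\qquad\text{for }z\in G(\mathcal A),\ 0\le\rho\le2\sqrt d.\tag{3}$$

For $y\in Y$, let $m_y$ be the mass of its cell and $\Delta_y$ its distance to the nearest other code. Delete $y$ and assign its cell to that code. By the centroid property, $D$ increases by at most $m_y\Delta_y^2$. Now insert a point $z$ with $\operatorname{dist}(z,Y)\ge\rho$. On $B(z,\rho/3)$, the squared distance to the codebook falls by at least $(2\rho/3)^2-(\rho/3)^2=\rho^2/3$. Optimality of $Y$ therefore gives
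$$\tfrac13\rho^2\,\mu(B(z,\rho/3))\le m_y\Delta_y^2\qquad\text{for every }y\in Y.\tag{4}$$

(a) The balls $B(y,\Delta_y/2)$ are disjoint and lie in a ball of radius $3\sqrt d$, so $\sum_y\Delta_y^n\le C$. Also $\sum_ym_y=1$. Some code thus has $m_y+\Delta_y^n\le C/K$, and hence $m_y\Delta_y^2\le CK^{-1-2/n}$. For $z\in G(\mathcal A)$ and $\rho=\operatorname{dist}(z,Y)$, (3) and (4) give $\rho^{d+2}\le CK^{-1-2/n}$. This is (a).

(b) The set $G(\mathcal A)$ is convex, so it contains $Y$. Since $\mathcal A$ contains the unit ball and the rows of $G$ are orthonormal, $\mu$ has density at least $c$ on $B(0,1/2)$. By volume, some $z\in B(0,1/4)$ is at distance at least $\rho=K^{-1/n}/5$ from $Y$. Then (4) gives
$$m_y\Delta_y^2\ge cK^{-1-2/n}\qquad\text{for every }y\in Y.$$
The cell of $y$ contains $B(y,\Delta_y/2)$, so (3) gives $\Delta_y\le Cm_y^{1/d}$. Combining these inequalities yields $m_y\ge c\tau^d$.

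Define the affine function $\psi(v)=d-\langle G\mathbf 1,v\rangle$. Because $G^\top G\mathbf 1=\mathbf 1$, we have
$$\psi(Gb)=\sum_i(1-b_i)\ge0\qquad\text{for }b\in\mathcal A.$$
The upper density bound gives $\mu(\psi\le t)\le Ct^d$ for $t\ge0$. The mean of $\psi$ on the cell of $y$ is $\psi(y)$, which is therefore positive. By Markov's inequality, at least half of the cell's mass has $\psi\le2\psi(y)$. Thus
$$c\tau^d\le m_y\le2\mu\big(\psi\le2\psi(y)\big)\le C\psi(y)^d,$$
which proves (b). ∎

**Proof of Theorem 3.** Let $M$ be the matrix of Section IV, which defines a map in $\mathcal F$. Its first row gives
$$|M\mathbf 1-Mb|\ge d^{-1/2}\sum_i(1-b_i)\qquad\text{for }b\in\mathcal A.\tag{5}$$

For $\Gamma_{\rm act}$, apply Lemma 5 to the identity map, so that $n=d$ and $\tau=K^{-1/d}$. Part (a) gives the upper bound, since every $F\in\mathcal F$ is 1-Lipschitz. Part (b) and (5) give the lower bound for $F=M$.

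For $\Gamma_{\rm VAQ}$, apply Lemma 5 with $G=F$ and $n=q$. Each $z\in F(\mathcal A)$ is within $C\tau$ of a code $y$. The action $b$ selected for $y$ satisfies $|F(b)-y|\le|z-y|$, so $|F(b)-z|\le2C\tau$. For $F=M$, every code is reachable, so every selected action satisfies $Mb\in Y$. Part (b) and (5) then give error at least $c\tau$. ∎

**Proof of Corollary 1.** The difference between the exponents in Theorems 1 and 3 is
$$\frac2{d+q-1}-\frac{q+2}{q(d+2)}=\frac{(q-2)(d-q+1)+4}{q(d+2)(d+q-1)},$$
which is positive for $2\le q<d$. Any smaller positive $\eta$ also absorbs the logarithm at $d=q+1$. ∎
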